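\documentclass[12pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amssymb,amsthm,amsmath,enumerate}
\numberwithin{equation}{section}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{prob}[thm]{Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{{\sf Tr}\,}
\newcommand{\gap}{{\sf gap}}
\newcommand{\diag}{{\sf diag}}

\title{Worst-case deviation from finite free position:\\ an Aldous-type identity for minors of unitary matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an $n\times n$ unitary matrix $U$, let $\eps_r(U)$ be the second largest singular value of the doubly stochastic matrix $(|\det U[I,J]|^2)_{|I|=|J|=r}$. It measures the worst-case error in the $r$-th coefficient of finite free multiplicative convolution when the Haar unitary is replaced by $U$. We ask when this error is determined by the first coefficient. For all sufficiently large $n$, we prove that
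$$
\eps_1(U)=\eps_2(U)=\cdots=\eps_{n-1}(U)\qquad\text{whenever}\qquad \eps_1(U)\ge n^{-1/2}+3n^{-1},
$$
and that all these numbers are at most $n^{-1/2}+3n^{-1}$ otherwise. The threshold is asymptotically sharp: every value of $\eps_1$ below $\sqrt{n-4}/n$ is taken by a unitary for which the identity fails. For flat unitaries of large order, we obtain the optimal bound $\eps_r(U)\le n^{-1/2}$.

We also show that there is an absolute constant $\theta<1$ such that the identity holds whenever $\eps_1(U)\ge\theta$, in every dimension except $n=4$. In dimension $4$ there is no such constant. Near the identity matrix, these results reduce to Aldous' spectral gap identity for the exclusion process.
\end{abstract}

\section{Introduction}

We write ${\cal U}_n$ for the unitary group, ${\cal D}_n$ for the algebra of complex diagonal matrices of order $n$, and $J_n$ for the all-ones matrix. We put $[n]:=\{1,\dots,n\}$ and $N_{n,r}:=\binom nr$. The operator norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$. A unitary matrix is {\it flat} if all its entries have the same modulus.

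The finite free convolutions of Marcus, Spielman and Srivastava \cite{MSS22} are expected characteristic polynomials of sums and products of randomly rotated matrices. Two matrices are in {\it finite free position} \cite{ALR25} if the same polynomial is obtained without any rotation. Ueda \cite{U26} proved that the algebras ${\cal D}_n$ and $U{\cal D}_nU^*$ are in finite free position exactly when all the matrices
$$
\Delta_r(U):=P_r(U)-\frac{1}{N_{n,r}}J_{N_{n,r}},\qquad P_r(U):=\left(|\det U[I,J]|^2\right)_{|I|=|J|=r},
$$
vanish, and that this never happens for $n\ge4$. He measured the failure by the mean-square error $\delta_r(U)=\|\Delta_r(U)\|_F^2$ and established the unitary equivalence
\begin{align}\label{eq:ueda}
\Delta_r(U)\simeq\Delta_{r-1}(U)\oplus R_r(U),\qquad 2\le r\le n/2.
\end{align}

Each nonzero block $R_r(U)$ increases the mean-square error. The situation is different for the worst-case error
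$$
\eps_r(U):=\|\Delta_r(U)\|,
$$
which changes only if a new block is larger than all the earlier ones. Since $\eps_1(U)$ is read off from the $n\times n$ matrix $(|u_{ij}|^2)$, while $P_r(U)$ can be exponentially large and depends on the phases of $U$, we are led to the following question.

\begin{prob}\label{prob:main}
For which $U\in{\cal U}_n$ does $\eps_r(U)=\eps_1(U)$ hold for every $1\le r\le n-1$?
\end{prob}

The identity cannot always hold, because a flat unitary of order $n\ge4$ has $\eps_1=0<\eps_2$. Our first main result says that in large dimension, being almost flat is the only possible obstruction. By Theorem~\ref{thm:main}, there is an absolute constant $n_0$ such that
$$
\eps_1(U)\le\eps_r(U)\le\max\left\{\eps_1(U),\ \frac1{\sqrt n}+\frac3n\right\}
$$
for all $n\ge n_0$, all $U\in{\cal U}_n$ and all $1\le r\le n-1$. On the other hand, Example~\ref{ex:Fourier} gives a unitary with $\eps_2>\eps_1$ for every prescribed value $\eps_1<\sqrt{n-4}/n$. The threshold for the identity is therefore $n^{-1/2}+O(n^{-1})$.

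For flat $U$ and $n\ge n_0$, we obtain $\eps_r(U)\le n^{-1/2}$, with equality for the Fourier matrix when $2\le r\le n-2$. This contrasts with the bound $\delta_r(U)\ge\frac{n-3}{2n}$ of \cite{U26} in the same range of $r$. In operator norm, mutually unbiased maximal abelian subalgebras do approach finite free position, uniformly in $r$.

Our second main result concerns all dimensions. Theorem~\ref{thm:all} provides an absolute constant $\theta<1$ such that the identity holds whenever $n\ne4$ and $\eps_1(U)\ge\theta$. For $n=4$, Example~\ref{ex:four} shows that it can fail at every value $\eps_1<1$. We do not compute $n_0$ or $\theta$.

The closest earlier result is the theorem of Caputo, Liggett and Richthammer \cite{CLR10}, conjectured by Aldous, which implies that the spectral gap of a symmetric exclusion process is independent of the number of particles. If $H=(h_{ab})$ is Hermitian, then
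$$
P_r(e^{{\rm i}tH})=1-t^2L+O(t^3),
$$
where $-L$ generates the exclusion process with $r$ particles and rates $|h_{ab}|^2$. That consequence of \cite{CLR10} is thus the infinitesimal form of Problem~\ref{prob:main}. We use the octopus inequality of \cite{CLR10}, so we do not obtain an independent proof of it. Belotserkovskiy and Chen \cite{BC} showed that the uniform $4$-cycle plays an exceptional role for the second eigenspace of the interchange process, and our exception $n=4$ has the same origin. Aldous-type phenomena for other exchange models are studied in \cite{CQS26}.

The matrix $P_r(U)$ is also the transition matrix of $r$ free fermions whose positions are measured after each application of $U$. It appears in the work of Roy and Prosen \cite{RP20} on spectral form factors, where the continuous-time limit above is identified and the gap is studied for particular chains. Our theorems give an exact identity for general $U$, with no small parameter, above the thresholds stated. If $U$ is symmetric or Hermitian, then $P_r(U)$ is symmetric and $1-\eps_r(U)$ is its absolute spectral gap.

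Section~\ref{sec2} interprets $\eps_r$ and reduces the problem to the blocks $R_r(U)$. Section~\ref{sec3} contains estimates for the exclusion process, which Section~\ref{sec4} transfers to $P_r(U)$. Section~\ref{sec5} gives finer bounds for minors of small order. The main theorems and the examples are in Section~\ref{sec6}.

\section{The worst-case discrepancy}\label{sec2}

\begin{defn}
For $U\in{\cal U}_n$ and $1\le r\le n-1$, we call $\eps_r(U)=\|\Delta_r(U)\|$ the $r$-th {\it worst-case discrepancy} of $U$.
\end{defn}

Let ${\sf e}_r(A):=\Tr\bigwedge^rA$. Up to sign, the $r$-th coefficient of the finite free multiplicative convolution of the characteristic polynomials of $A$ and $B$ is ${\sf e}_r(A){\sf e}_r(B)/N_{n,r}$.

\begin{prop}
The number $\eps_r(U)$ is the maximum of
$$
\left|\mathbb E\left[{\sf e}_r(AUBU^*)-\frac{{\sf e}_r(A){\sf e}_r(B)}{N_{n,r}}\right]\right|
$$
over independent, finitely supported random elements $A,B$ of ${\cal D}_n$ such that $\mathbb E\bigwedge^rA$ and $\mathbb E\bigwedge^rB$ have Frobenius norm at most $1$.
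\end{prop}
\begin{proof}
By the Cauchy--Binet formula, the expectation is $x^T\Delta_r(U)y$, where $x$ and $y$ are the diagonals of $\mathbb E\bigwedge^rA$ and $\mathbb E\bigwedge^rB$. Every vector arises in this way from a mixture of multiples of coordinate projections of rank $r$.
\end{proof}

Let ${\cal V}_r$ be the Hilbert space of functions on the $r$-subsets of $[n]$, with counting measure. We abbreviate $K\cup\{a\}$ to $K+a$. Define $D_r:{\cal V}_r\to{\cal V}_{r-1}$ by $(D_rf)(K):=\sum_{a\notin K}f(K+a)$. By \cite[Lemma 2.2]{U26}, applied to $U$ and $U^*$,
\begin{align}\label{eq:inter}
D_rP_r(U)=P_{r-1}(U)D_r,\qquad D_rP_r(U)^T=P_{r-1}(U)^TD_r .
\end{align}
Hence ${\cal K}_r:=\ker D_r$ reduces $P_r(U)$, and the block $R_r(U)$ in \eqref{eq:ueda} is the restriction of $P_r(U)$ to ${\cal K}_r$. Let $\sigma_r$ be the norm of this restriction. From \eqref{eq:ueda} and the identity $|\det U[I,J]|=|\det U[I^c,J^c]|$, we get
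\begin{align}\label{eq:max}
\eps_r(U)=\eps_{n-r}(U)=\max\{\sigma_1,\dots,\sigma_r\},\qquad 1\le r\le n/2.
\end{align}

From now on we assume $1\le r\le n/2$ and use the notation
\begin{gather*}
s:=\eps_1(U)=\sigma_1,\qquad \lambda:=1-s^2,\qquad \kappa:=\frac1n+s^2,\\
P=(p_{aj}):=P_1(U),\qquad C=(c_{ab}):=PP^T,\qquad T:=P_r(U)P_r(U)^T .
\end{gather*}
Inequalities between operators refer to the positive semidefinite order, unless they are said to be entrywise. The matrix $C$ is symmetric and stochastic, and
\begin{align}\label{eq:C}
0\le C^m-\frac1nJ_n\le s^{2m}\qquad(m\ge1).
\end{align}
In particular, $c_{ab}\le\kappa$ for all $a,b$.

\section{Estimates for the exclusion process}\label{sec3}

The symmetric group $S_n$ acts on ${\cal V}_r$, and ${\cal K}_r$ is the irreducible module $S^{(n-r,r)}$. Put $\nabla_{ab}:=1-(a\,b)$. For a symmetric matrix $Q=(q_{ab})$ with nonnegative entries, define
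$$
L_Q:=\sum_{a<b}q_{ab}\nabla_{ab},\qquad \Phi_Q(I):=\sum_{a,b\in I,\ a\ne b}q_{ab}.
$$
We also regard $\Phi_Q$ as a multiplication operator on ${\cal V}_r$, and we write $L:=L_C$. The {\it octopus inequality} \cite[Theorem 2.3]{CLR10} states that, for each $b$ and in every unitary representation of $S_n$,
\begin{align}\label{eq:octopus}
\Bigl(\sum_{a\ne b}q_{ab}\Bigr)\sum_{a\ne b}q_{ab}\nabla_{ab}\ \ge\sum_{\substack{a<a'\\ a,a'\ne b}}q_{ab}q_{a'b}\nabla_{aa'}.
\end{align}
Part (1) of the next lemma is the doubling argument of Alon and Kozma \cite{AK20}.

\begin{lem}\label{lem:L}
Let $m$ be a power of $2$.
\begin{enumerate}[\rm (1)]
\item $L_{C^m}\le mL$.
\item $L_{C^m}\le r$ on ${\cal V}_r$, and every unit vector $f\in{\cal K}_r$ satisfies
$$\langle f,L_{C^m}f\rangle\ge r(1-s^{2m})-\langle f,\Phi_{C^m}f\rangle.$$
\item $L\ge r\lambda/20$ on ${\cal K}_r$.
\end{enumerate}
\end{lem}
\begin{proof}
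(1) If $Q$ is stochastic, the first factor in \eqref{eq:octopus} is $1-q_{bb}$. Hence
$$\sum_{a\ne b}q_{ab}\nabla_{ab}\ge\sum_{a<a'}q_{ab}q_{a'b}\nabla_{aa'},$$
where $a$ or $a'$ may now equal $b$. Summing over $b$ gives $2L_Q\ge L_{Q^2}$, and we iterate.

(2) Let $Q=C^m$ and let $f\in{\cal V}_r$ be a unit vector. For $|K|=r-1$, define $f_K\in\mathbb C^n$ by $f_K(a):=f(K+a)$ for $a\notin K$ and $f_K(a):=0$ for $a\in K$. Then $\sum_K\|f_K\|^2=r$. Since $\sum_{a\in I,\,b\notin I}q_{ab}=r-\sum_{a\in I}q_{aa}-\Phi_Q(I)$, we have
$$
\langle f,L_Qf\rangle=r-\sum_K\langle f_K,Qf_K\rangle-\langle f,\Phi_Qf\rangle .
$$
Both subtracted terms are nonnegative. If $f\in{\cal K}_r$, each $f_K$ has sum zero, so the first of them is at most $rs^{2m}$ by \eqref{eq:C}.

(3) We may assume $\lambda>0$. Choose $m$ with $5/2\le m\lambda<5$, so that $s^{2m}\le e^{-5/2}<1/8$. By \eqref{eq:C},
$$\Phi_{C^m}(I)\le\langle 1_I,C^m1_I\rangle\le r^2/n+rs^{2m}\le 5r/8.$$
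Thus $L_{C^m}\ge r/4$ on ${\cal K}_r$ by (2), and (1) finishes the proof.
\end{proof}

Let $\gap(Q)$ be the least eigenvalue of $L_Q$ on ${\cal K}_1$, so that $\gap(C)=\lambda$. The following lemma is needed only for Theorem~\ref{thm:all}. It strengthens the strict inequality of \cite{BC}, for the modules ${\cal K}_r$, to one that is uniform in the weights. The proof follows the network reduction of \cite{CLR10}.

\begin{lem}\label{lem:strict}
For each $n\ge5$ there is $\rho_n>1$ such that $L_Q\ge\rho_n\gap(Q)$ on ${\cal K}_r$, for all $2\le r\le n/2$ and all symmetric $Q$ with nonnegative entries.
\end{lem}
\begin{proof}
We may assume $\gap(Q)=1$. Testing with the indicator of $x\in[n]$ gives $d_x:=\sum_{a\ne x}q_{ax}\ge1-1/n$. Define weights on $[n]\setminus\{x\}$ by $q^x_{ab}:=q_{ab}+q_{ax}q_{bx}/d_x$. Then $L_Q\ge L_{Q^x}$ by \eqref{eq:octopus}, and $\gap(Q^x)\ge1$ by \cite[Proposition 2.1]{CLR10}.

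We first claim that for $n=5$, the least eigenvalue $\mu$ of $L_{Q^x}$ on $S^{(2,2)}$ is at least an absolute constant $\rho_4>1$. Label the points so that $x=5$ and the numbers
$$
y_1:=q^x_{12}+q^x_{34},\qquad y_2:=q^x_{14}+q^x_{23},\qquad y_3:=q^x_{13}+q^x_{24}
$$
satisfy $y_1\ge y_2\ge y_3$. Put $w_a:=q_{ax}/d_x$. Extend the vectors $\frac12(1,1,-1,-1)$ and $\frac12(1,-1,-1,1)$ harmonically to $x$, where they take the values
$$h:=\tfrac12(w_1+w_2-w_3-w_4),\qquad h':=\tfrac12(w_1-w_2-w_3+w_4).$$
The energy of a harmonic extension for $Q$ is the energy of the original vector for $Q^x$ \cite[Lemma 2.2]{CLR10}. Using $\gap(Q)=1$ for the first two inequalities and $d_x\ge4/5$ for the third, we obtain
\begin{align}\label{eq:tests}
y_2+y_3\ge1+\tfrac45h^2,\qquad y_1+y_3\ge1+\tfrac45h'^2,\qquad y_3\ge\tfrac45(w_1w_3+w_2w_4).
\end{align}
The module $S^{(2,2)}$ is the reflection representation of the quotient $S_3$ of $S_4$. Hence, with $A:=y_1-y_3\ge B:=y_2-y_3$,
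$$
\mu=y_1+y_2+y_3-\sqrt{A^2-AB+B^2}\ \ge\ y_2+2y_3+\frac B2\Bigl(1-\frac BA\Bigr)\ \ge\ 1+y_3,
$$
where the fraction is omitted if $A=0$. Suppose that $\mu\to1$ along a sequence of weights. Then successively $y_3\to0$, $y_2\to1$ and $y_1\to1$. By \eqref{eq:tests}, both $w_1-w_3=h+h'$ and $w_2-w_4=h-h'$ tend to $0$. Since $\sum_aw_a=1$, it follows that $w_1w_3+w_2w_4\ge\frac18-o(1)$. This contradicts $y_3\to0$ and proves the claim.

We now show by induction that $\rho_n:=1+\frac25(\rho_{n-1}-1)$ works. Under the stabilizer of $x$, the module ${\cal K}_r$ splits as $S^{(n-1-r,r)}\oplus S^{(n-r,r-1)}$, the first summand being absent if $n=2r$. If $r\ge3$, the induction hypothesis gives $L_{Q^x}\ge\rho_{n-1}$ on both summands.

Let $r=2$, and let $\Pi_x$ be the projection onto the first summand. Then $L_{Q^x}\ge1+(\rho_{n-1}-1)\Pi_x$, by the claim if $n=5$ and by induction otherwise. By Schur's lemma, the average of $\Pi_x$ over $x$ is the scalar
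$$\frac{\dim S^{(n-3,2)}}{\dim S^{(n-2,2)}}=\frac{(n-1)(n-4)}{n(n-3)}\ge\frac25 .$$
Averaging $L_Q\ge L_{Q^x}$ over $x$ completes the proof.
\end{proof}

\section{Exterior powers and a defect operator}\label{sec4}

We now express $T$ through the kernel of an operator with integer spectrum. In the language of physics, this operator is a Hubbard interaction after a particle--hole transformation.

Let $u_1,\dots,u_n$ be the columns of $U$, and let $e_I$, $u_J$, $\bar u_J$ be the exterior products of the corresponding standard basis vectors, columns and conjugated columns. On $\bigwedge\mathbb C^n\otimes\bigwedge\mathbb C^n$, let $\alpha_a$ and $\beta_a$ be the annihilation operators of $e_a$ in the first and second factor. Each family satisfies the canonical anticommutation relations, and operators on different factors commute. Put
$$
\hat\alpha_j:=\sum_a\bar u_{aj}\alpha_a,\qquad \hat\beta_j:=\sum_au_{aj}\beta_a,\qquad \nu_j:=\hat\alpha_j^*\hat\alpha_j,\qquad \mu_j:=\hat\beta_j^*\hat\beta_j,
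$$
and define
$$
X:=\sum_j\nu_j(1-\mu_j),\qquad X_0:=\sum_a(\beta_a^*\alpha_a)^*(\beta_a^*\alpha_a).
$$
Then $X$ multiplies $u_J\otimes\bar u_{J'}$ by $|J\setminus J'|$, and $X_0$ multiplies $e_I\otimes e_{I'}$ by $|I\setminus I'|$.

The map $\iota f:=\sum_If(I)\,e_I\otimes e_I$ is an isometry from ${\cal V}_r$ onto the kernel of $X_0$ in ${\cal H}:=\bigwedge^r\mathbb C^n\otimes\bigwedge^r\mathbb C^n$. Since $\langle u_J\otimes\bar u_J,e_I\otimes e_I\rangle=|\det U[I,J]|^2$, we have
\begin{align}\label{eq:T}
T=\iota^*\,1_{\{0\}}(X)\,\iota .
\end{align}

\begin{lem}\label{lem:moments}
On ${\cal V}_r$, we have $\iota^*X\iota=L$ and $\iota^*X(X-1)\iota\le6L^2$. Consequently,
\begin{align}\label{eq:transfer}
1-T\ge L(1+6L)^{-1}.
\end{align}
\end{lem}
\begin{proof}
Put $Z_j:=\hat\alpha_j\hat\beta_j^*$. Then $X=\sum_jZ_j^*Z_j$ and $X(X-1)=\sum_{j\ne k}(Z_jZ_k)^*Z_jZ_k$. For a pair $E=\{a,b\}$, write
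$$S_E:=\alpha_a\beta_b^*+\alpha_b\beta_a^*,\qquad u_{E,j}:=u_{aj}u_{bj},\qquad c_E:=c_{ab}=\sum_j|u_{E,j}|^2,\qquad\nabla_E:=\nabla_{ab}.$$
The operator $\alpha_a\beta_b^*$ annihilates $e_I\otimes e_I$ unless $a\in I$ and $b\notin I$. Using also $\alpha_a^2=\beta_a^2=0$, we get
$$
Z_j\iota f=\sum_E\bar u_{E,j}S_E\iota f,\qquad Z_jZ_k\iota f=\sum_{E\cap E'=\emptyset}\bar u_{E,j}\bar u_{E',k}S_ES_{E'}\iota f,
$$
where the last sum is over ordered pairs $(E,E')$.

The vector $S_E\iota f$ is a combination of the vectors $e_K\otimes e_{K\cup E}$ with $K\cap E=\emptyset$. The two terms of $S_E$ create $a$ and $b$ in opposite orders, so the coefficients are $\pm(f(K+a)-f(K+b))$. Hence the vectors $S_E\iota f$ are orthogonal, with squared norms $\langle f,\nabla_Ef\rangle$. This proves $\iota^*X\iota=L$.

In the same way, $S_ES_{E'}\iota f$ is a combination of the vectors $e_K\otimes e_{K\cup E\cup E'}$, and its squared norm is $\langle f,\nabla_E\nabla_{E'}f\rangle$. Terms with different unions $E\cup E'$ are orthogonal, and each union comes from six ordered pairs. The Cauchy--Schwarz inequality gives
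$$
\iota^*X(X-1)\iota\le6\sum_{E\cap E'=\emptyset}c_Ec_{E'}\nabla_E\nabla_{E'} .
$$
On ${\cal V}_r$, the antisymmetrizer of any three points vanishes. This means that $\nabla_{ab}\nabla_{a'b}+\nabla_{a'b}\nabla_{ab}=\nabla_{ab}+\nabla_{a'b}-\nabla_{aa'}$ for distinct $a,a',b$. Together with $\nabla_E^2=2\nabla_E$, it yields
$$
L^2-\sum_{E\cap E'=\emptyset}c_Ec_{E'}\nabla_E\nabla_{E'}
=\sum_b\Biggl[\Bigl(\sum_{a\ne b}c_{ab}\Bigr)\sum_{a\ne b}c_{ab}\nabla_{ab}-\sum_{\substack{a<a'\\ a,a'\ne b}}c_{ab}c_{a'b}\nabla_{aa'}\Biggr],
$$
which is positive semidefinite by \eqref{eq:octopus}. Thus $\iota^*X(X-1)\iota\le6L^2$.

Finally, let $g:=(1+6L)^{-1}f$. Then $\|X\iota g\|^2\le\langle g,(L+6L^2)g\rangle=\langle g,Lf\rangle$, and by \eqref{eq:T},
$$
\langle g,Lf\rangle=\langle X\iota g,\,1_{(0,\infty)}(X)\iota f\rangle\le\langle g,Lf\rangle^{1/2}\langle f,(1-T)f\rangle^{1/2}.
$$
This is \eqref{eq:transfer}.
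\end{proof}

Next we show that the blocks of high order are small. The method is exponential conjugation, as in Combes--Thomas estimates.

\begin{lem}\label{lem:decay}
We have $\sigma_r\le\exp(-\lambda^{3/2}\sqrt r/1800)$.
\end{lem}
\begin{proof}
Let $f\in{\cal K}_r$ be a unit vector and put $t_0:=\sqrt{\lambda/r}/50$. For $0\le t\le t_0$, define $\psi_t:=e^{-tX}\iota f$ and $\phi:=\psi_t/\|\psi_t\|$. We first show that $\phi$ stays close to the range of $\iota$.

The operator $Y:=\sum_j\nu_j\mu_j$ equals $r-X$ on ${\cal H}$. It satisfies $e^{tY}\hat\alpha_je^{-tY}=e^{-t\mu_j}\hat\alpha_j$ and $e^{tY}\hat\beta_j^*e^{-tY}=e^{t\nu_j}\hat\beta_j^*$. Therefore
\begin{align*}
\alpha_a(t):=e^{tY}\alpha_ae^{-tY}&=\alpha_a-(1-e^{-t})\xi_a,&\xi_a&:=\sum_ju_{aj}\mu_j\hat\alpha_j,\\
e^{tY}\beta_a^*e^{-tY}&=\beta_a^*+(e^t-1)\eta_a,&\eta_a&:=\sum_ju_{aj}\nu_j\hat\beta_j^* .
\end{align*}
As $\beta_a^*\alpha_a\iota f=0$, the product $(e^{tY}\beta_a^*e^{-tY})\alpha_a(t)$ annihilates $\phi$. That is,
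$$
\beta_a^*\alpha_a\phi=(1-e^{-t})\beta_a^*\xi_a\phi-(e^t-1)\eta_a\alpha_a(t)\phi .
$$
Here $\|\beta_a^*\|\le1$, and $\|\eta_a\|\le1$ because $\eta_a^*\eta_a+\eta_a\eta_a^*=\sum_jp_{aj}\nu_j\le1$. By unitarity of $U$,
$$
\sum_a\|\xi_a\phi\|^2=\sum_j\|\mu_j\hat\alpha_j\phi\|^2\le r,\qquad
\sum_a\|\alpha_a(t)\phi\|^2=\sum_j\|e^{-t\mu_j}\hat\alpha_j\phi\|^2\le r .
$$
It follows that $\langle\phi,X_0\phi\rangle^{1/2}\le2\sqrt r\sinh t\le\sqrt\lambda/24$. Since $X_0$ has integer spectrum, we can write $\phi=\iota g+\phi'$, where $\phi'$ is orthogonal to the range of $\iota$ and $\|\phi'\|\le\sqrt\lambda/24$.

The operator $\Lambda:=\sum_a\alpha_a\beta_a=\sum_j\hat\alpha_j\hat\beta_j$ commutes with both $X_0$ and $X$, and $\Lambda\iota=\iota D_r$. Thus $\Lambda\phi=0$ and $g\in{\cal K}_r$. Now Lemma~\ref{lem:moments}, Lemma~\ref{lem:L}~(3) and the bound $X\le r$ on ${\cal H}$ give
$$
\|X^{1/2}\phi\|\ge\frac{23}{24}\sqrt{\frac{r\lambda}{20}}-\frac{\sqrt{r\lambda}}{24}\ge\frac{\sqrt{r\lambda}}6 .
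$$
Hence $\frac{d}{dt}\log\|\psi_t\|=-\langle\phi,X\phi\rangle\le-r\lambda/36$ on $[0,t_0]$. By \eqref{eq:T},
$$\|P_r(U)^Tf\|=\|1_{\{0\}}(X)\iota f\|\le\|\psi_{t_0}\|\le e^{-t_0r\lambda/36},$$
as required.
\end{proof}

\section{Minors of small order}\label{sec5}

For $f\in{\cal V}_r$, define $F$ on $[n]^r$ by $F(a):=f(\{a_1,\dots,a_r\})$ if the $a_i$ are distinct, and $F(a):=0$ otherwise. Then $\|F\|^2=r!\|f\|^2$. If $f\in{\cal K}_r$, then $F$ has sum zero in each variable. Expanding both determinants in $|\det U[I,J]|^2$ shows that the function on $[n]^r$ associated with $P_r(U)^Tf$ is
\begin{align}\label{eq:expand}
\sum_{\pi\in S_r}{\sf sgn}(\pi)M_\pi F,\qquad (M_\pi F)(j):=\sum_{a\in[n]^r}F(a)\prod_{i=1}^ru_{a_ij_i}\bar u_{a_{\pi(i)}j_i}.
\end{align}
The identity permutation contributes $(P^T)^{\otimes r}F$, which describes independent particles.

\begin{lem}\label{lem:cycles}
Every unit vector $f\in{\cal K}_r$ satisfies $\|P_r(U)^Tf\|\le s^r+r!\,\langle f,\Phi_Cf\rangle^{1/2}$. Moreover, $\sigma_r\le r!\,\kappa^{r/4}$.
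\end{lem}
\begin{proof}
Put $W_{aa'}(b,b'):=\sum_ju_{aj}\bar u_{a'j}\bar u_{bj}u_{b'j}$. The matrix $W_{aa'}$ is unitarily equivalent to $\diag(u_{aj}\bar u_{a'j})_j$, so $\|W_{aa'}\|_F^2=c_{aa'}$. For an arbitrary function $F$ on $[n]^r$, the Schur test for the Hermitian matrix $M_\pi^*M_\pi$ gives
$$
\|M_\pi F\|^2\le\sum_a|F(a)|^2\sum_{b\in[n]^r}\prod_i|W_{a_ia_{\pi(i)}}(b_i,b_{\pi(i)})| .
$$
The sum over $b$ factors over the cycles of $\pi$. A fixed point contributes $\sum_{b_i}c_{a_ib_i}=1$. A longer cycle contributes the trace of a product of at least two matrices, which is at most the product of their Frobenius norms. Hence
\begin{align}\label{eq:Mpi}
\|M_\pi F\|^2\le\sum_a|F(a)|^2\prod_{i:\,\pi(i)\ne i}c_{a_ia_{\pi(i)}}^{1/2}.
\end{align}
If $\pi$ is not the identity and the $a_i$ are distinct, this product is at most $\Phi_C(\{a_1,\dots,a_r\})$. For $F$ associated with $f\in{\cal K}_r$, we also have $\|(P^T)^{\otimes r}F\|\le s^r\|F\|$. The first assertion follows from \eqref{eq:expand}.

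If $\pi$ has $k$ fixed points, then $M_\pi=(P^T)^{\otimes k}\otimes M_{\pi'}$ after reordering the variables, where $\pi'$ has no fixed point. By \eqref{eq:Mpi}, $\|M_{\pi'}\|\le\kappa^{(r-k)/4}$. Since $s\le\kappa^{1/4}$, we obtain
$$\|M_\pi F\|\le s^k\kappa^{(r-k)/4}\|F\|\le\kappa^{r/4}\|F\|,$$
which proves the second assertion.
\end{proof}

The sharp constant in the threshold comes from $r=2$. Here we use a Perron--Frobenius argument for a map that exchanges two kinds of positivity.

\begin{lem}\label{lem:two}
For $n\ge4$, we have $\sigma_2\le n^{-1/2}+2s^2$.
\end{lem}
\begin{proof}
Let $M:=M_{(1\,2)}$. This map preserves the space of real symmetric matrices, on which it is given by
$$
(MF)_{jk}=\sum_{a,b}F_{ab}\,(u_{aj}\bar u_{bj})\overline{(u_{ak}\bar u_{bk})}=\sum_{a,b}F_{ab}\,(u_{aj}\bar u_{ak})\overline{(u_{bj}\bar u_{bk})}.
$$
As $P_2(U)$ is real, it suffices by \eqref{eq:expand} to show that $M$ has norm at most $\tau:=n^{-1/2}+s^2$ on this space, equipped with the Frobenius norm.

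By the first expression, $MF$ is positive semidefinite if $F$ is entrywise nonnegative. By the second, $MF$ is entrywise nonnegative if $F$ is positive semidefinite. So $M$ preserves the cone ${\cal C}$ of matrices that have both properties. Let $\Sigma(F)$ be the sum of the entries of $F$. For $F\in{\cal C}$, unitarity and \eqref{eq:C} give
$$
\Sigma(MF)=\Tr F,\qquad \Tr MF=\Tr FC\le\frac{\Sigma(F)}n+s^2\,\Tr F .
$$
Since $\tau s^2+1/n\le\tau^2$, the functional $\ell(F):=\tau\,\Tr F+\Sigma(F)/n$ satisfies $\ell(MF)\le\tau\ell(F)$ on ${\cal C}$.

The adjoint $M^*$ is the corresponding map for $U^T$, and $\eps_1(U^T)=s$, so $M^*$ has the same properties. On ${\cal C}$ we have $\|F\|_F\le\Tr F\le\ell(F)/\tau$. Therefore $\|(M^*M)^kF\|_F\le\tau^{2k-1}\ell(F)$ for all $k$ and all $F\in{\cal C}$. The cone spans the real symmetric matrices, and hence $\|M\|\le\tau$.
\end{proof}

The last lemma says that if $\sigma_r\ge s$, then a maximizing vector has little weight on sets containing two nearby points. Inequality \eqref{eq:neg} below is an analogue of Liggett's comparison of exclusion with independent particles \cite[Chapter VIII]{L85}.

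\begin{lem}\label{lem:collision}
Let $r\ge2$ and suppose that $\sigma:=\sigma_r$ satisfies $s\le\sigma$ and $0<\sigma<1$. If $f$ is a unit vector with $Tf=\sigma^2f$, then every symmetric stochastic matrix $Q$ satisfies
$$
\langle f,\Phi_Qf\rangle\le r^2\left(\frac1{n\sigma^2}+\frac2{n^{1/3}}\right).
$$
\end{lem}
\begin{proof}
Let $k\ge1$. Since $T^k\ge\sigma^{2k}ff^*$, we have $\sigma^{2k}\langle f,\Phi_Qf\rangle\le\|\Phi_Q^{1/2}T^k\Phi_Q^{1/2}\|$. This norm is the spectral radius of the entrywise nonnegative matrix $T^k\Phi_Q$, so it is at most the largest row sum of that matrix.

For $x\in[0,\infty)^n$, define $x^{(2)}\in{\cal V}_2$ by $x^{(2)}(\{a,b\}):=x_ax_b$. By the Cauchy--Binet formula, the entries of $P_2(U)x^{(2)}$ are the $2\times2$ principal minors of the Hermitian matrix $U\diag(x)U^*$, whose diagonal is $Px$. Thus, entrywise,
\begin{align}\label{eq:neg}
P_2(U)x^{(2)}\le(Px)^{(2)},\qquad\text{and likewise}\qquad P_2(U)^Tx^{(2)}\le(P^Tx)^{(2)} .
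\end{align}
Fix $I$ and put $y:=C^k1_I$. Repeated use of \eqref{eq:inter} and \eqref{eq:neg} gives, for $a\ne b$,
$$
\sum_{K\supset\{a,b\}}T^k(I,K)=\left((P_2(U)P_2(U)^T)^k\,1_I^{(2)}\right)(\{a,b\})\le y_ay_b .
$$
The $I$-th row sum of $T^k\Phi_Q$ is therefore at most $\langle y,Qy\rangle\le\|y\|^2\le r^2/n+rs^{4k}$. Using $s\le\sigma$, we conclude that
$$
\langle f,\Phi_Qf\rangle\le\frac{r^2}{n\sigma^{2k}}+r\sigma^{2k}.
$$
Take the least $k\ge1$ with $\sigma^{2k}\le n^{-1/3}$. Then either $k=1$ or $\sigma^{2k}\ge\sigma^{4(k-1)}>n^{-2/3}$, and the assertion follows in both cases.
\end{proof}

\section{The identity $\eps_r=\eps_1$ and its threshold}\label{sec6}

\begin{thm}\label{thm:main}
There is an absolute constant $n_0$ such that, for all $n\ge n_0$, $U\in{\cal U}_n$ and $1\le r\le n-1$,
$$
\eps_1(U)\le\eps_r(U)\le\max\left\{\eps_1(U),\ \frac1{\sqrt n}+\frac3n\right\}.
$$
If moreover $U$ is flat, then $\eps_r(U)\le n^{-1/2}$.
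\end{thm}
\begin{proof}
The lower bound follows from \eqref{eq:max}. We next observe that there is an absolute constant $\kappa_0>0$ such that
\begin{align}\label{eq:three}
\sigma_r\le6\kappa^{3/4}\qquad\text{whenever }\kappa\le\kappa_0\text{ and }3\le r\le n/2.
\end{align}
For $3\le r\le\kappa^{-1/4}$ this follows from Lemma~\ref{lem:cycles}, because $r!\kappa^{r/4}$ is nonincreasing in that range. For $r>\kappa^{-1/4}$ it follows from Lemma~\ref{lem:decay}, because $\lambda\ge1-\kappa$. If $U$ is flat, then $s=0$ and $\kappa=1/n$, so Lemma~\ref{lem:two} and \eqref{eq:three} prove the last assertion for large $n$.

Suppose that the general upper bound fails for infinitely many $n$. By \eqref{eq:max}, there is then a sequence of triples $(n,U,r)$ with $n\to\infty$, $2\le r\le n/2$ and
\begin{align}\label{eq:bad}
\sigma:=\sigma_r>\max\{s,\ n^{-1/2}+3n^{-1}\}.
\end{align}
In particular $s<1$, so $\sigma<1$ by Lemma~\ref{lem:decay}. Choose a unit vector $f\in{\cal K}_r$ with $Tf=\sigma^2f$. Passing to a subsequence, we may assume that $s\to s_\infty\in[0,1]$.

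\medskip\noindent{\bf The case $s_\infty=0$.}
Here $\kappa\to0$ and $\sigma^2\ge\kappa/2$. By \eqref{eq:three}, eventually $r=2$. Lemma~\ref{lem:two} gives $\sigma\le n^{-1/2}+2s\sigma$, so $s<\sigma\le(1+o(1))n^{-1/2}$. A second application of that lemma gives $\sigma\le n^{-1/2}+(2+o(1))n^{-1}$, contrary to \eqref{eq:bad}.

\medskip\noindent{\bf The case $0<s_\infty<1$.}
Both $\sigma$ and $\lambda$ are bounded away from zero, so $r$ is bounded by Lemma~\ref{lem:decay}. Lemma~\ref{lem:collision} then shows that $\langle f,\Phi_Cf\rangle\to0$. By Lemma~\ref{lem:cycles}, $s<\sigma\le s^2+o(1)$, which is impossible.

\medskip\noindent{\bf The case $s_\infty=1$.}
Now $\lambda\to0$ and $1-\sigma^2<\lambda$. By \eqref{eq:transfer} and Lemma~\ref{lem:L}~(3),
$$\lambda>1-\sigma^2\ge\frac{r\lambda}{20+6r\lambda}.$$
Hence $r\le40$ eventually.

Choose a power $m$ of $2$ with $1/4\le m\lambda<1/2$. Then $m\to\infty$ and
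$$1-s^{2m}\ge m\lambda-\tfrac12(m\lambda)^2\ge\tfrac34m\lambda.$$
The function $x\mapsto x/(1+6x)$ is operator monotone on $[0,\infty)$. Hence \eqref{eq:transfer} and Lemma~\ref{lem:L}~(1),~(2) imply
$$
1-T\ge L_{C^m}(m+6L_{C^m})^{-1}\ge\frac{L_{C^m}}{m+6r}.
$$
By Lemma~\ref{lem:collision}, $\langle f,\Phi_{C^m}f\rangle\to0$. Using Lemma~\ref{lem:L}~(2), together with $2\le r\le40$ and $m\lambda\ge1/4$, we obtain
$$
1-\sigma^2\ge\frac{\frac32m\lambda-o(1)}{m+240}=\left(\frac32-o(1)\right)\lambda .
$$
This contradicts $1-\sigma^2<\lambda$ and completes the proof.
\end{proof}

\begin{thm}\label{thm:all}
There is an absolute constant $\theta<1$ with the following property. If $n\ge2$, $n\ne4$, and $U\in{\cal U}_n$ satisfies $\eps_1(U)\ge\theta$, then $\eps_r(U)=\eps_1(U)$ for every $1\le r\le n-1$.
\end{thm}
\begin{proof}
For $n\le3$, this is contained in \eqref{eq:max}. For $n\ge\max\{n_0,16\}$, Theorem~\ref{thm:main} applies as soon as $\theta\ge1/2$. For each of the finitely many remaining $n\ge5$, inequality \eqref{eq:transfer} and Lemma~\ref{lem:strict} give
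$$
1-\sigma_r^2\ge\frac{\rho_n\lambda}{1+6\rho_n\lambda},\qquad2\le r\le n/2.
$$
The right-hand side is at least $\lambda$ when $\lambda\le(\rho_n-1)/(6\rho_n)$, and then $\sigma_r\le s$.
\end{proof}

We finish with two examples showing that the restrictions in these theorems are needed.

\begin{ex}[Fourier matrices and their perturbations]\label{ex:Fourier}
Let $n\ge4$, $\omega:=e^{2\pi{\rm i}/n}$ and $U_0:=n^{-1/2}(\omega^{aj})_{a,j\in\mathbb Z_n}$. Choose a nonzero real even function $\varphi$ on $\mathbb Z_n$ with $\varphi(0)=0$ and $\sum_d\varphi(d)=0$. Then $f(\{a,b\}):=\varphi(a-b)$ lies in ${\cal K}_2$. The matrix $P_2(U_0)$ is symmetric, and \eqref{eq:expand} gives
$$
(P_2(U_0)f)(\{j,k\})=-\frac1n\sum_d\varphi(d)\,\omega^{d(j-k)} .
$$
By Parseval's identity, $\|P_2(U_0)f\|=n^{-1/2}\|f\|$. Thus $\eps_r(U_0)\ge n^{-1/2}$ for $2\le r\le n-2$, and the bound for flat unitaries in Theorem~\ref{thm:main} is attained.

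Now let $U_t$ be obtained from $U_0$ by applying a real rotation of angle $t$ to rows $0$ and $1$. These two rows of $\Delta_1(U_t)$ have entries $\pm n^{-1}\sin2t\,\cos(2\pi j/n)$, and the other rows vanish. Hence
$$
\eps_1(U_t)=\frac{|\sin2t|}{\sqrt n}.
$$
On pairs disjoint from $\{0,1\}$, the function $\Delta_2(U_t)f$ agrees with $P_2(U_0)f$. The latter is translation invariant, so these pairs carry at least the fraction $1-4/n$ of its squared norm. Therefore $\eps_2(U_t)\ge\sqrt{n-4}/n$ for every $t$. In particular, each value in $[0,\sqrt{n-4}/n)$ equals $\eps_1(U)$ for some $U$ with $\eps_2(U)>\eps_1(U)$.
\end{ex}

\begin{ex}[Dimension four]\label{ex:four}
Let $V=(v_{ik})$ be the $2\times2$ real rotation of angle $t$, and let $U:=V\otimes V$. Since $P_1(U)=P_1(V)\otimes P_1(V)$, we have $s=|\cos2t|$.

Regard the index set as a $2\times2$ grid. Let $f\in{\cal K}_2$ be $1$ on its two rows, $-1$ on its two columns and $0$ on its two diagonals. The minor of $U$ indexed by the $i$-th and $k$-th rows of the grid is $v_{ik}^2$, and the same holds for columns. A minor indexed by a row and a column vanishes, since the submatrix has rank at most one. Consequently,
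$$
\eps_2(U)\ge\frac{\langle f,P_2(U)f\rangle}{\|f\|^2}=\frac12\sum_{i,k}v_{ik}^4=\frac{1+s^2}2 ,
$$
which exceeds $s$ for every $s<1$.
\end{ex}

\begin{rem}
We do not know whether Example~\ref{ex:four} is extremal in all dimensions, that is, whether $\eps_r(U)\le(1+\eps_1(U)^2)/2$ always holds. Theorem~\ref{thm:main} implies this inequality for all sufficiently large $n$.
\end{rem}

\end{document}
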